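\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BSC}{\mathsf{B}_{\varepsilon}}
\newcommand{\Csq}{C^{\langle2\rangle}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\title{On the Key Capacity of the Binary XOR Source\\ near Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties observe i.i.d.\ copies of bits $X$ and $Y$, and an eavesdropper observes $Z=X\oplus Y$. Abin and Gohari showed that the Gohari--Anantharam upper bound on the key capacity of this source is $I(X;Y)$, and conjectured that this rate is not always achievable. Call the source symmetric if it has full support, $X$ and $Y$ are dependent, and one of them is independent of $Z$. Symmetric sources form two surfaces, on which one-way coding achieves $I(X;Y)$. We prove that the capacity equals $I(X;Y)$ on an open set containing both surfaces. Our protocol draws oblivious transfer from the source and runs a secure computation at no cost in key. We also prove that a fixed number of copies of a symmetric source raises every binary XOR source to its mutual information. Hence no subadditive upper bound that is exact on a symmetric source can prove the conjecture. Finally, for every dependent, non-symmetric source of full support, we show that the Gohari--Anantharam lower bound is smaller than $I(X;Y)$, and that codes approaching $I(X;Y)$ must disclose a linear amount of information about $Z^n$. The conjecture remains open away from the two surfaces.
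\end{abstract}

\section{Introduction}

In the source model for key agreement \cite{AC,Maurer}, Alice, Bob and Eve receive the sequences $X^n$, $Y^n$ and $Z^n$ produced by $n$ independent draws from a known law $P_{X,Y,Z}$. Alice and Bob take turns sending public messages, each a randomized function of the sender's sequence and the earlier messages. We denote the transcript by $F$ and put no limit on the number of rounds. The parties then output keys $K_A,K_B\in\mathcal K$. A rate $R$ is achievable if some sequence of codes has
\[
\mathbb P[K_A\neq K_B]\to0,\qquad \tfrac1n\log|\mathcal K|\to R,\qquad \tfrac1nH(K_A)\to R,\qquad \tfrac1nI(K_A;Z^n,F)\to0 .
\]
The key capacity $S(X;Y\|Z)$ is the supremum of these rates. It is at most $I(X;Y)$, and it does not change under strong secrecy \cite{MW}.

The standard general bounds are those of Gohari and Anantharam \cite{GA}. After telescoping its terms, their lower bound reads
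\begin{equation}\label{eq:low}
S(X;Y\|Z)\ \ge\ S_{\rm low}(X;Y\|Z)\triangleq\sup\ \big[I(X;Y|T')-I(X;Y|T)-I(T;Z|T')\big].
\end{equation}
Here $T$ ranges over transcripts of interactive protocols on one copy of $(X,Y)$, and $T'$ over initial segments of $T$. Their upper bound is
\begin{equation}\label{eq:up}
S(X;Y\|Z)\ \le\ \Psi(X;Y\|Z)\triangleq\inf_J\max_{U,V}\ \big[I(X;Y|J)+I(U;J|V)-I(U;Z|V)\big],
\end{equation}
where $(U,V)$ is independent of $(J,Z)$ given $(X,Y)$. Comparisons between eavesdroppers of this kind were developed further in \cite{GGK}, and recently led to a proof that bound information exists \cite{PGR}.

Abin and Gohari \cite{AG} singled out the \emph{XOR source}, in which $X,Y\in\{0,1\}$ and $Z=X\oplus Y$. They proved that $\Psi=I(X;Y)$ for every $P_{X,Y}$. They expected this rate to be out of reach for a general $P_{X,Y}$, and their Conjecture~2 states that it is out of reach for at least one. The rate is known to be achievable in the following case, since the one-way rate $I(X;Y)-I(X;Z)$, or its mirror image, then equals $I(X;Y)$.

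\begin{definition}
An XOR source is \emph{symmetric} if it has full support, $I(X;Y)>0$, and $I(X;Z)=0$ or $I(Y;Z)=0$.
\end{definition}

Up to exchanging the parties and complementing $Y$, this means that $Y$ is obtained from a non-constant bit $X$ through a binary symmetric channel $\BSC$ with $0<\varepsilon<\frac12$. Symmetric sources form two surfaces in the three-dimensional simplex of laws $P_{X,Y}$. We know of no earlier determination of the capacity of any other dependent XOR source of full support.

\subsection{Overview of our contributions}

\subsubsection{Main Contribution 1}

We show that $S=I(X;Y)$ on an open set containing both surfaces. On the rest of this set Eve's bit is correlated with Alice's bit and with Bob's bit, and yet it costs them nothing.

\textbf{The ideal scheme.} Write $Y=f(X)$, where $f$ is a random map independent of $X$. Suppose that Bob could learn $f$ and nothing else, while Alice learned nothing. He could announce $f$ without loss, because it is independent of all that Alice knows. Where $f$ is constant, Alice could then announce $X$ without loss, because it is independent of all that Bob knows. The announcements determine $Z$, and the remaining bits of $X$ are common and secret. Neither party can sample $f$ alone, so this calls for a secure two-party computation.

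\textbf{Secure computation from the source.} Noisy channels yield oblivious transfer \cite{CK}. Here, however, Eve knows the noise, and none of the mutual information of the channel may be wasted. We disclose cosets of the noise, in the manner of K\"orner and Marton \cite{KM}, so that one of two bits of Alice is erased and neither party knows which. The erased bit never enters the key. Its sum with the noise is a pad that hides Bob's inputs from Alice, and also from an observer who holds both $Z^n$ and the key.

\textbf{The budget.} Near a symmetric source, a secure computation of size $O(\log k)$ turns nearly every block of $k$ samples into $k$ exactly symmetric samples. These supply $\Omega(k)$ transfers. For large $k$ the process therefore sustains itself.

\subsubsection{Main Contribution 2}

The same protocol restricts how the conjecture could be proved. Every XOR source reaches its mutual information when it is accompanied by enough symmetric samples. A proof of the conjecture must therefore use a bound that is either not subadditive or loose on symmetric sources.

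We also prove a converse for any number of rounds. Let $S_\Delta$ be the largest rate of codes with $\liminf\frac1nH(Z^n|F)\ge\Delta$, as in \cite{AG}. For a dependent, non-symmetric source of full support, we show that $S_\Delta<I(X;Y)$ when $\Delta$ is close to $H(Z)$. Telling Eve part of her own sequence is thus an unavoidable feature of our protocol.

\medskip
\textbf{Summary of our contributions:}
\begin{itemize}
\item The capacity is $I(X;Y)$ in a neighborhood of every symmetric source (Theorem~\ref{th:open}).
\item Symmetric sources catalyze all XOR sources at a fixed exchange rate (Theorem~\ref{th:cat} and Corollary~\ref{cor:sub}).
\item For dependent, non-symmetric sources of full support, neither \eqref{eq:low} nor codes that keep $Z^n$ hidden reach $I(X;Y)$ (Theorem~\ref{th:conv}).
\end{itemize}
These results rule out the reading of the conjecture in which almost every XOR source falls short of $I(X;Y)$. They do not decide whether some source does. Our neighborhoods are small, and we have not tried to enlarge them.

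Several of our tools are borrowed. Circuits are evaluated as in \cite{GMW}, with Beaver's precomputation \cite{Beaver1,Beaver2}. Errors in the transfers are removed at constant rate by multiplication-friendly codes, as in \cite{HIKN,IKOPSW}, and we use the codes of \cite{Ran}. The converse uses the single-letterization of interactive protocols in \cite{MI,Tyagi}, and separately convex functions as in \cite{AH,LCV}.

Section~\ref{sec:ach} presents the protocol and Section~\ref{sec:conv} the converse. The longer proofs are in the appendix.

\emph{Notation and Definitions:} We identify an XOR source with its law $P=P_{X,Y}$, and write $S(P)$ and $I(P)$ for its capacity and mutual information. In $P\otimes Q$ the two sources are independent and Eve sees both XORs. Note that $S(P^{\otimes n})=nS(P)$. A \emph{fair} bit is a uniform bit, and the \emph{weight} of a binary word is its number of ones. Circuits consist of AND, XOR and NOT gates. Logarithms are to base two.

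\section{Achievability of $I(X;Y)$}\label{sec:ach}

\begin{theorem}\label{th:open}
Every symmetric source has an open neighborhood, in the simplex of laws on $\{0,1\}^2$, on which
\[
S(X;Y\|X\oplus Y)=I(X;Y).
\]
\end{theorem}

\begin{theorem}\label{th:cat}
For every symmetric source $D$ there is an integer $k_0$ such that every XOR source $P$ satisfies
\[
S(P\otimes D^{\otimes k_0})=I(P)+k_0I(D).
\]
\end{theorem}

\begin{corollary}\label{cor:sub}
Let $\Phi$ be an upper bound on $S$ with $\Phi(P\otimes Q)\le\Phi(P)+\Phi(Q)$ for all finite sources. If $\Phi(D)=I(D)$ for one symmetric source $D$, then $\Phi(P)\ge I(P)$ for every XOR source $P$.
\end{corollary}

\begin{proof}
We have $I(P)+k_0I(D)=S(P\otimes D^{\otimes k_0})\le\Phi(P)+k_0I(D)$.
\end{proof}

\begin{remark}
By Theorem~\ref{th:cat}, Conjecture~2 of \cite{AG} holds exactly when $S(P\otimes D^{\otimes k_0})>S(P)+k_0S(D)$ for some XOR source $P$. It is thus equivalent to a failure of additivity.
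\end{remark}

\subsection{Open and sealed messages}

Consider a finite protocol on any finite source $(X,Y,Z)$. Let $A$ consist of $X$ and Alice's private randomness, and let $B$ consist of $Y$ and Bob's. Each message $M_i$ is a function of its sender's variable and of $M^{i-1}$, and is labeled in advance as \emph{open} or \emph{sealed}. Let $W$ be the list of open messages, $W_{<i}$ the part of it that precedes $M_i$, and $K$ the list of sealed messages. Let $R_i$ consist of the receiver's variable and $M^{i-1}$.

\begin{lemma}\label{lem:acc}
For every such protocol,
\begin{equation}\label{eq:acc}
I(X;Y)-S(X;Y\|Z)\ \le\ I(A;B|K,W)+I(K;Z|W)+\sum_{i\ \rm open}I(M_i;R_i|W_{<i}).
\end{equation}
\end{lemma}

\begin{proof}
Run the protocol on many independent copies. Send the open messages in full, and convey each sealed message by a Slepian--Wolf index of rate just above $H(M_i|R_i)$. Both parties learn all copies of $K$ with probability tending to one. Privacy amplification \cite{BBCM} against the copies of $(Z,W)$ and the indices gives
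\[
S(X;Y\|Z)\ge H(K|Z,W)-\sum_{i\ \rm sealed}H(M_i|R_i).
\]
Each message satisfies $I(A;B|M^{i-1})-I(A;B|M^i)=H(M_i|M^{i-1})-H(M_i|R_i)$. Summing gives
\[
I(X;Y)-I(A;B|K,W)=H(K,W)-\sum_iH(M_i|R_i).
\]
Combine the two displays, using $H(K|Z,W)=H(K,W)-H(W)-I(K;Z|W)$ and $H(W)=\sum_{i\ \rm open}H(M_i|W_{<i})$.
\end{proof}

When all open messages come first, this is \eqref{eq:low}. We will interleave the two kinds. To \emph{open} or \emph{seal} a value will mean to send it in a message of that kind.

\subsection{Multiplication pairs from a symmetric source}\label{sec:pairs}

A \emph{multiplication pair} gives bits $a,b$ to Alice and bits $c,\,ac\oplus b$ to Bob. We build such pairs from independent copies of a symmetric source $D$ with channel $\BSC$, which we call \emph{carriers}.

Fix an even $\ell$ so large that
\[
\eta\triangleq\frac{\varepsilon^{2\ell}}{\varepsilon^{2\ell}+(1-\varepsilon)^{2\ell}}<\frac1{4000}.
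\]
A \emph{cell} consists of four groups of $\ell$ carriers. Let $h(t,d_0,d_1)$ be the word that is constant on each group, with values $(d_0,\,d_0\oplus t,\,d_1,\,d_1\oplus t)$. These eight words form a subgroup $\mathcal H$. Call a word \emph{balanced} if it has $\ell/2$ ones in each group, a property of its coset modulo $\mathcal H$. The \emph{special} coset consists of the words with group values
\[
(z_0,\ z_0\oplus s\oplus1,\ z_1,\ z_1\oplus s),\qquad s,z_0,z_1\in\{0,1\}.
\]
Such a word has weight $\ell+2\ell z_{1\oplus s}$. A cell is \emph{live} if Alice's word is balanced and the noise word $x\oplus y$ is special. This has a probability $\pi>0$. Bob's word is then balanced too.

In a live cell, write Alice's word as a fixed representative of its coset plus $h(t,d_0,d_1)$. Given the two cosets,
\begin{equation}\label{eq:cell}
t,\ d_0,\ d_1,\ s,\ z_s\ \text{are fair},\qquad \mathbb P[z_{1\oplus s}=1]=\eta,\qquad\text{and the six bits are independent.}
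\end{equation}
Once Bob knows Alice's coset, his word tells him exactly $t'=t\oplus s$, $y_0=d_0\oplus z_0$ and $y_1=d_1\oplus z_1$. If $t=1$, we call $d_s$ a \emph{spare} bit and $z_s$ its \emph{partner}.

For a binary linear code $C$, let $\Csq$ be the span of the coordinatewise products $\ba*\bc$ with $\ba,\bc\in C$. By \cite[Theorem~1 and the constants following it]{Ran}, there are codes $C$ of arbitrarily large length $L$ and dimension at least $L/700$ for which $\Csq$ has minimum distance at least $L/1600$. Fix such a code and an information set $\mathcal I$ of it, and put
\[
N=\lceil128\,\ell L/\pi\rceil,\qquad \lambda=\pi/(10^5\ell).
\]
Limits $N\to\infty$ are taken along these values. The parties cut $N$ carriers into cells and proceed as follows.

\begin{enumerate}[(C1)]
\item In each cell, Alice seals the coset of her word. Bob then opens the coset of the noise word.
\item In each live cell Alice seals two bits $(e_0,e_1)$. They equal $(d_0,d_1)$ if $t=0$, and are fresh fair bits if $t=1$. Bob computes $q=e_{1\oplus t'}\oplus y_{1\oplus t'}$, so that
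\begin{equation}\label{eq:q}
q=z_{1\oplus s}\ \text{ if }t=0,\qquad q=e_s\oplus d_s\oplus z_s\ \text{ if }t=1 .
\end{equation}
\item The live cells are grouped in couples. For each couple Alice seals $t_1\oplus t_2$, and the couple is kept if this bit is $1$. Put $\tau=t_1$ and $g=q_1\oplus q_2$. Then $q_1=g\tau\oplus\nu$, where $\nu$ is the bit $z_{1\oplus s}$ of the cell with $t=0$.
\item The kept couples are grouped in twos, indexed $0$ and $1$. Bob seals $g_0\oplus g_1$. If this bit is $1$, they have a \emph{transfer}: Alice holds $\tau_0,\tau_1$, and Bob holds $\kappa=g_1$ and $\tau_\kappa\oplus\nu_\kappa$.
\item If there are at least $L$ transfers, Alice draws $\ba\in C$ and $\bb\in\Csq$, and Bob draws $\bc\in C$, all uniformly. On the $i$th transfer Bob seals $\sigma=c_i\oplus\kappa$, and Alice seals $b_i\oplus\tau_\sigma$ and $a_i\oplus b_i\oplus\tau_{1\oplus\sigma}$. Bob obtains $a_ic_i\oplus b_i\oplus\nu_\kappa$ and decodes the resulting word in $\Csq$. The coordinates in $\mathcal I$ are the multiplication pairs.
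\end{enumerate}

\begin{lemma}\label{lem:pairs}
With probability tending to one as $N\to\infty$, these steps give at least $\lambda N$ correct pairs. Moreover, given the cosets sent in (C1), the following hold.
\begin{enumerate}[(a)]
\item Bob's words, the messages, $\bc$ and $\ba*\bc\oplus\bb$ are jointly independent of $\ba$.
\item Fix Alice's randomness and the six bits of every live cell, except that either all spare bits or all partners are left unfixed. Then each bit sealed by Bob is fair, given $\bc$ and the earlier messages.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pairs}. In (b), unfixed partners describe what Alice knows. Unfixed spare bits describe what Eve and the key know together.

The pairs are used to evaluate circuits \cite{GMW,Beaver1}. Every wire value is the XOR of a share held by Alice and a share held by Bob. An input known to one party has zero as its other share, and a fair input is the XOR of a fresh fair bit from each party. XOR and NOT gates are handled locally. An AND gate needs shares of two products $\alpha\beta$, with $\alpha$ known to Alice and $\beta$ to Bob. Each product consumes one pair. Alice seals $\alpha\oplus a$, Bob seals $\beta\oplus c$, and the shares are
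\[
a(\beta\oplus c)\oplus b\qquad\text{and}\qquad(\alpha\oplus a)\beta\oplus(ac\oplus b).
\]
Finally Alice seals her shares of the outputs, so that Bob learns the outputs.

\subsection{Sampling a decomposition of the channel}

Let $\mathcal F$ be the set of four maps $\{0,1\}\to\{0,1\}$, and let $f\in\mathcal F^k$ act on a block of $k$ bits coordinatewise. We use decompositions
\begin{equation}\label{eq:dec}
P_{Y|X}^{\otimes k}(y|x)=(1-\gamma)\,\BSC^{\otimes k}(y|x)+\gamma\sum_{f\in\mathcal F^k}\mu(f)\,\mathbf 1\{y=f(x)\},
\end{equation}
where $0<\gamma\le1$ and $\mu$ is a probability distribution. When $\gamma<1$ we require that $4\ell$ divides $k$, that $P$ has full support, and that
\begin{equation}\label{eq:fac}
P_{Y|X}(y|x)=\BSC(y|x)\,\varphi_A(x)\,\varphi_B(y)
\end{equation}
for positive functions $\varphi_A,\varphi_B$. In that case the carrier source is $D=P_X\BSC$.

The \emph{label} $G$ of a block tells which term of \eqref{eq:dec} produced it. It is either ``good'', for the first term, or a map $f$, in which case the block is bad. The label is independent of Alice's word, and a good block consists of $k$ carriers. The parties will draw $G$ from its conditional law given $(x,y)$.

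This law has arbitrary real parameters, and the cost per block must stay bounded as the error vanishes. Approximating each probability by its binary expansion does not achieve this; see \cite{CSU} for the cost of secure biased coins. We use the following exact construction.

\begin{lemma}\label{lem:coin}
There is an absolute constant $C_0$ such that, for all $\theta\in[0,1]$ and $j\ge0$, some circuit with at most $C_04^j$ gates outputs $4^j$ independent bits of bias $\theta$. Its inputs are fair bits and $3^j$ independent bits of suitable biases.
\end{lemma}

\begin{lemma}\label{lem:cost}
There are an absolute constant $C_1$ and constants $C_2(k)$, depending only on $k$, with the following properties.
\begin{enumerate}[(a)]
\item The good/bad flags of $n$ blocks can be sampled exactly by a circuit with at most $C_1n\log(2k)$ gates, which reads only the weights of the two words in each block.
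\item The maps of $b\le n$ bad blocks can be sampled exactly by a circuit with at most $C_2(k)\,b$ gates, which reads only those blocks.
\end{enumerate}
Besides fair bits, these circuits together, over all $b\le n$, use $O(n^{0.8})$ independent biased bits when $k$ is fixed.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:coin}. The few biased inputs will simply be drawn by Alice.

\subsection{The protocol}

The parties start with $N$ copies of $D$, called the seed, and $m$ batches of $n$ blocks of $P$. For $j=1,\dots,m$ they perform three steps.
\begin{enumerate}[(S1)]
\item They run (C1)--(C5) on the seed if $j=1$. Otherwise they run them on the first $N$ carriers in the good blocks of batch $j-1$, with each cell inside one block.
\item They evaluate the circuit of Lemma~\ref{lem:cost}(a) on batch $j$, and Bob opens the flags.
\item They evaluate the circuit of Lemma~\ref{lem:cost}(b) on the bad blocks of batch $j$, and Bob opens the maps.
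\end{enumerate}
If carriers run short they use those they have, and any missing pair is replaced by zeros. Let $\mathcal C$ be the set of coordinates, in all bad blocks, at which the opened map is constant. Two steps close the protocol.
\begin{enumerate}[(S1),start=4]
\item Alice opens her bits $X_{\mathcal C}$.
\item Alice seals all her data and randomness, except for $(d_0,d_1)$ in live cells with $t=1$. Bob opens $s$ for every cell processed in (C1) whose noise word is special, whether it is live or not. Alice then seals $d_{1\oplus s}$ in live cells with $t=1$.
\end{enumerate}

\begin{proposition}\label{prop:main}
Fix $m$, the sources and the decomposition, and let $N\to\infty$ with $n=O(N)$. Suppose that, when the labels have their correct law, then with probability tending to one every execution of (S1) has $N$ carriers and every batch needs at most $\lambda N$ pairs. Then
\[
S\big(P^{\otimes knm}\otimes D^{\otimes N}\big)\ \ge\ knm\,I(P)+N\,I(D)-o(N).
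\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. It remains to balance supply and demand. For a channel $Q_{Y|X}$, let $p_Q$ be the law on $\mathcal F$ under which $f(0)$ and $f(1)$ are independent and $f(x)\sim Q_{Y|X}(\cdot|x)$. Then $Q_{Y|X}(y|x)=\sum_fp_Q(f)\mathbf 1\{y=f(x)\}$.

\begin{proof}[Proof of Theorem~\ref{th:cat}]
Take $k=m=\gamma=1$ and $\mu=p_P$. All blocks are bad, so (S2) is omitted and $2C_2(1)n$ pairs suffice. Put $k_0=\lceil4C_2(1)/\lambda\rceil$, which depends only on $D$, and $n=\lceil N/k_0\rceil$. For large $N$ the demand is at most $\lambda N$. Proposition~\ref{prop:main} gives
\[
nS(P\otimes D^{\otimes k_0})\ge nI(P)+NI(D)-o(N).
\]
Divide by $n$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:open}]
Let $D_0$ be symmetric, with a binary symmetric channel of crossover below $\frac12$ from $X$ to $Y$. For $P$ near $D_0$, define $\varepsilon$ by
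\[
\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^2=\frac{P(0,0)P(1,1)}{P(0,1)P(1,0)} .
\]
The positive matrix $P_{Y|X}/\BSC$ then has rank one, so \eqref{eq:fac} holds. Both $\varepsilon$ and $D=P_X\BSC$ are continuous in $P$, and $D=D_0$ at $P=D_0$. Hence one $\ell$, and one lower bound $\lambda_0>0$ on $\lambda$, serve all $P$ in a neighborhood of $D_0$.

Choose a multiple $k$ of $4\ell$ with $C_1\log(2k)\le\lambda_0k/16$. Then choose $\gamma\in(0,\frac14]$ with $2\gamma C_2(k)\le\lambda_0k/16$. At $P=D_0$ we have $p_P=p_{\BSC}>0$. We may therefore shrink the neighborhood so that
\[
\mu=\gamma^{-1}\big(p_P^{\otimes k}-(1-\gamma)p_{\BSC}^{\otimes k}\big)\ge0
\]
throughout it. This gives \eqref{eq:dec}.

Fix $P$ in this neighborhood and put $n=\lceil2N/k\rceil$. With probability tending to one, each batch has at most $2\gamma n\le n/2$ bad blocks. It then supplies at least $N$ carriers and needs at most $\lambda_0kn/4\le\lambda N$ pairs. So Proposition~\ref{prop:main} applies.

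The seed can be made from $P$ itself. Alice accepts a sample with probability proportional to $1/\varphi_A(x)$, Bob accepts it with probability proportional to $1/\varphi_B(y)$, and they announce their decisions. By \eqref{eq:fac}, the samples accepted by both are independent copies of $D$. Thus $C_3N$ samples of $P$ suffice on average, for an integer $C_3$ independent of $m$, and
\[
(knm+C_3N)\,S(P)\ \ge\ S\big(P^{\otimes knm}\otimes D^{\otimes N}\big)\ \ge\ knm\,I(P)-o(N).
\]
Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Must the discussion reveal information about $Z^n$?}\label{sec:conv}

The open messages of our protocol disclose a linear number of bits of $Z^n$. Off the symmetric surfaces, every code of rate close to $I(X;Y)$ has to do so.

\begin{theorem}\label{th:conv}
Let an XOR source have full support, and let $I(X;Y)$, $I(X;Z)$ and $I(Y;Z)$ be positive. Then:
\begin{enumerate}[(a)]
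\item There is $c>0$ such that $S_\Delta(X;Y\|Z)\le I(X;Y)-c$ whenever $H(Z)-c\le\Delta\le H(Z)$.
\item $S_{\rm low}(X;Y\|Z)<I(X;Y)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Together with Theorem~\ref{th:open}, it gives a nonempty open set of XOR sources on which $S_{\rm low}<S=\Psi$.

Abin and Gohari proposed to attack their conjecture through a bound $S_\Delta\le\Psi_\Delta$ \cite[Theorem~6]{AG}. It is obtained from \eqref{eq:up} by adding the constraint $I(V;Z)\le I(V;J)+H(Z)-\Delta$. This bound does not detect the gap in Theorem~\ref{th:conv}(a).

\begin{proposition}
For every XOR source and every $\Delta\in[0,H(Z)]$, we have $\Psi_\Delta=I(X;Y)$.
\end{proposition}

\begin{proof}
Clearly $\Psi_\Delta\le\Psi=I(X;Y)$. The proof of \cite[Theorem~2]{AG} gives a binary $U$ with $I(X;Y|U)=I(U;Z)=0$. Take it independent of $J$ given $(X,Y)$, and take $V$ constant, which meets the constraint. The identity
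\[
I(X;Y)-I(X;Y|J)-I(X;Y|U)+I(X;Y|J,U)=I(U;J)-I(U;J|X)-I(U;J|Y)+I(U;J|X,Y)
\]
then gives $I(X;Y|J)+I(U;J)-I(U;Z)\ge I(X;Y)$ for every $J$.
\end{proof}

\appendix
\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

In a live cell, Bob's word and $(e_0,e_1)$ are equivalent to $(t',e_0,e_1,y_{t'},q)$. By \eqref{eq:cell} and \eqref{eq:q}, the first four of these bits are fair and independent of $(t,q)$. Also, $q$ has bias $\eta$ if $t=0$ and is fair if $t=1$. So in a kept couple $\tau,g,\nu$ are independent, with $\tau$ and $g$ fair and $\nu$ of bias $\eta$. Apart from bits independent of these, Bob sees only $(g,\,g\tau\oplus\nu)$.

About $32L$ cells are live, about $8L$ couples are kept, and about $2L$ transfers result. The errors $\nu_\kappa$ are independent with bias $\eta<1/4000$, while $\Csq$ corrects any fraction of errors below $1/3200$. By the law of large numbers, Bob decodes $\ba*\bc\oplus\bb$ with probability tending to one. For large $L$ we have $|\mathcal I|\ge L/700\ge\lambda N$.

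(a) In a transfer, the couple with index $1\oplus\kappa$ has $g=0$. Hence $\tau_{1\oplus\kappa}$ is fair and independent of all that Bob has seen. One of Alice's two messages in (C5) is masked by this bit, and the other equals $a_ic_i\oplus b_i\oplus\tau_\kappa$. So Bob's view is a function of $\bc$, of $\ba*\bc\oplus\bb$, and of variables independent of $(\ba,\bb,\bc)$. Since $\bb$ is uniform on $\Csq$, which contains $\ba*\bc$, the pair $(\bc,\ba*\bc\oplus\bb)$ is independent of $\ba$.

(b) Each kept couple has exactly one cell with $t=1$. By \eqref{eq:q}, its bit $g$ contains exactly one unfixed fair bit, $d_s$ or $z_s$. So the bits $g$ are fair and independent of each other and of $\bc$. The same then holds for the bits $g_0\oplus g_1$ and $\kappa=g_1$. The former are sealed in (C4). Each of the latter masks at most one bit $c_i$ in (C5), and enters no earlier message. \qed

\subsection{Proofs of Lemmas~\ref{lem:coin} and~\ref{lem:cost}}\label{app:coin}

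\begin{proof}[Proof of Lemma~\ref{lem:coin}]
We first make four bits of bias $\theta$ from three biased bits and $28$ fair bits. By complementing, assume $\theta\le\frac12$. Put
\[
\theta_0=\frac{\lfloor32\theta\rfloor}{32},\qquad \theta_1=\frac{\theta-\theta_0}{1-\theta_0}\le\frac1{16},\qquad \omega=\frac{\theta_1}{1-\theta_1}\le\frac1{15}.
\]
A bit of bias $\theta$ is the OR of independent bits of biases $\theta_0$ and $\theta_1$. The first takes five fair bits, so it remains to make four bits of bias $\theta_1$.

Let $\xi_1,\xi_2$ equal one with odds $4\omega$ and $16\omega^2$, and put $w=1+\xi_1+2\xi_2$. Then $\mathbb P[w=i]=(4\omega)^{i-1}/\Omega$ for $1\le i\le4$, where $\Omega=(1+4\omega)(1+16\omega^2)$. Let $\xi_0$ have bias $4\Omega\omega(1-\theta_1)^4$, which is less than one. If $\xi_0=1$, output each four-bit word of weight $w$ with probability $4^{-w}$. This takes eight fair bits and is possible because $\binom4w4^{-w}\le1$. In all other cases output the zero word. A word of weight $i\ge1$ then has probability
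\[
4\Omega\omega(1-\theta_1)^4\cdot\frac{(4\omega)^{i-1}}{\Omega}\cdot4^{-i}=\theta_1^i(1-\theta_1)^{4-i},
\]
as required.

This step is a function of $31$ bits, so it needs at most $C_0$ gates for an absolute constant $C_0$. It reduces a family of $4^j$ equally biased bits to three families of $4^{j-1}$ such bits. After $j$ levels, $3^j$ biased bits remain, and the number of gates is at most $C_0\sum_{i<j}3^i4^{j-1-i}\le C_04^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
(a) If $\gamma=1$ there is nothing to sample. Otherwise, by \eqref{eq:dec} and \eqref{eq:fac},
\[
\mathbb P[\text{good}\,|\,x,y]=(1-\gamma)\prod_{i=1}^k\frac1{\varphi_A(x_i)\varphi_B(y_i)}=\theta_*\,\theta_A^{\,w_A}\,\theta_B^{\,w_B}.
\]
Here $w_A$ counts the occurrences in $x$ of a fixed symbol maximizing $\varphi_A$, and $\theta_A=\min\varphi_A/\max\varphi_A$. The quantities $w_B,\theta_B$ are defined likewise. The number $\theta_*$ is the probability for $w_A=w_B=0$, so $\theta_*\le1$.

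The flag is therefore the AND of a bit of bias $\theta_*$, a bit of bias $\theta_A^{2^i}$ for each nonzero binary digit $i$ of $w_A$, and the corresponding bits for $w_B$. This takes $O(\log(2k))$ biased bits and gates per block. Apply Lemma~\ref{lem:coin} to each of these biases, with $n\le4^j<4n$.

(b) A map in $\mathcal F^k$ is a string of $2k$ bits. Draw these bits in order, providing one biased bit for each value of $(x,y)$ and each prefix of the string. The numbers of biased bits and of selection gates per block depend only on $k$. Apply Lemma~\ref{lem:coin} to each bias, with $b\le4^j<4b$.

The last claim follows from $\sum_{4^j<4n}3^j=O(n^{\log_43})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Apply Lemma~\ref{lem:acc} to the protocol, with $X,Y,Z$ now denoting the whole sequences. Allowing empty messages, the senders and labels can be fixed in advance. There are $3m+2$ open messages, each of $O(N)$ bits. We show that the right side of \eqref{eq:acc} is $o(N)$.

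\medskip\noindent\textbf{The term $I(A;B|K,W)$.}
After (S5), only the spare bits of $A$ are not determined by $(K,W)$. Flip one spare bit and keep $B$ fixed. This flips its partner and preserves the weights of $x$, $y$ and $x\oplus y$ in the cell. These three weights determine the joint type, so the probability of the outcome is unchanged.

No message changes either. Alice uses such a cell only through its coset, its weight, $t$ and $d_{1\oplus s}$, and the flip preserves the noise coset and $s$. So the spare bits are uniform given $(B,K,W)$, and this term is zero.

\medskip\noindent\textbf{An ideal run.}
For the other terms we compare with an ideal run, which differs in two ways. Bob is always told the correct word $\ba*\bc\oplus\bb$. Also, any missing pair is supplied by a dealer, using fresh fair bits $a,b,c$. We count $a,b$ as Alice's randomness and $c$ as Bob's.

In the ideal run all circuits are evaluated correctly, so the list $G$ of all labels has its correct joint law with $(X,Y)$. By Lemma~\ref{lem:pairs} and the hypothesis, the two runs agree with probability $1-o(1)$, once the added variables are deleted. Deleting them from the views and from $K$ cannot increase the terms to be bounded.

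Suppose that two triples of random variables agree with probability $1-\delta$, and that their first components have at most $\Lambda$ bits. Conditioning on agreement shows that their conditional mutual informations differ by at most $2+2\delta\Lambda$. Since $Z$ and each open message have $O(N)$ bits, it suffices to bound the remaining terms in the ideal run.

\medskip\noindent\textbf{Independence relations.}
We use the following notation.
\begin{itemize}
\item $\xi$ is the list of Alice's biased circuit inputs, so $H(\xi)=o(N)$.
\item $A_0$ is $A$ without $\xi$, and $A_0^-$ is $A_0$ without the spare bits.
\item $Z_{\rm c}$ is the noise on all carriers, in the seed and in the good blocks.
\item $Z^\circ$ lists the noise cosets and the bits $s$ opened by Bob. It is a function of $(G,Z_{\rm c})$.
\item $\Pi$ lists the bits sealed by Bob, extended to a fixed length by dummy fair bits.
\end{itemize}
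By \eqref{eq:dec}, $(G,Z_{\rm c})$ is independent of $X$. Each party's shares of the fair circuit inputs, taken alone, are independent of $(X,Y,G)$. Therefore
\begin{equation}\label{eq:i1}
A_0\ \text{is independent of}\ (G,Z_{\rm c}).
\end{equation}

Let $\Gamma$ consist of the set of live cells, the two cosets in each of them, all source symbols outside them, $\xi$, and both parties' shares of the fair circuit inputs. Both words of a live cell are balanced, and the circuits read a good block only through its two weights. So all circuit inputs, and hence $G$, are functions of $\Gamma$. By \eqref{eq:fac}, the factors $P_X\varphi_A$ and $\varphi_B$ contribute a constant on balanced words. It follows that, given $\Gamma$, the live cells are independent and obey \eqref{eq:cell}. Lemma~\ref{lem:pairs} thus applies to each execution of (S1), conditionally on $\Gamma$ and independently of the other executions.

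Now fix $\Gamma$ and the variables in either version of Lemma~\ref{lem:pairs}(b). The bits sealed by Bob in (S1) are fair, and they leave the bits $c_i$, $i\in\mathcal I$, fair and independent. Each bit that he seals in (S2) or (S3) is an unused pad $c$ plus a function of the fixed variables, the earlier messages and the pads already used. So $\Pi$ is uniform under both ways of fixing the variables. This gives
\begin{align}
&\Pi\ \text{is independent of}\ (A_0,G,Z^\circ),\label{eq:i2}\\
&\Pi\ \text{is independent of}\ (A_0^-,G,Z_{\rm c}).\label{eq:i3}
\end{align}

\medskip\noindent\textbf{Bob's open messages.}
Each of them is a function of $(G,Z^\circ)$, which is independent of $(A_0,\Pi)$ by \eqref{eq:i1} and \eqref{eq:i2}. The only other open message is $X_{\mathcal C}$. It is sent after all of $G$, and is then a function of $A_0$. So the two sides remain independent given $W_{<i}$. Alice's view $R_i$ is a function of $(A_0,\Pi,\xi,W_{<i})$, and hence
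\[
I(M_i;R_i|W_{<i})\le H(\xi)=o(N).
\]

\medskip\noindent\textbf{Alice's open message.}
Fix $\Gamma$, the dealer's outputs to Bob, and Bob's view of all executions of (S1). By Lemma~\ref{lem:pairs}(a), the pads $a$ remain fair and independent. The bit $b$ of a pair is then a function of its own pad $a$. So each message $\alpha\oplus a$ is an unused pad plus a function of the fixed variables and the pads already used, and these messages are fair. Alice's output shares are determined by $G$ and Bob's shares.

Consequently, Bob's view before (S4) can be generated from $G$, the source symbols other than $X_{\mathcal C}$, and independent randomness. Given $G$, those symbols are independent of $X_{\mathcal C}$, because $X$ has independent coordinates and $Y_{\mathcal C}$ is determined by $G$. The earlier open messages include $G$ and are part of Bob's view. So the term for (S4) is zero.

\medskip\noindent\textbf{The term $I(K;Z|W)$.}
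We have $W=(G,Z^\circ,X_{\mathcal C})$. On bad blocks $Z$ is a function of $(G,X_{\mathcal C})$, so $Z$ is a function of $(W,Z_{\rm c})$. Also, $K$ is a function of $(A_0^-,\Pi,\xi,W)$. Hence
\[
I(K;Z|W)\le I(A_0^-,\Pi;Z_{\rm c}|W)+H(\xi).
\]
The variable $W$ is a function of $(A_0^-,G,Z_{\rm c})$, so by \eqref{eq:i3} we may drop $\Pi$. Given $(G,Z^\circ)$, the pair $(A_0^-,X_{\mathcal C})$ is a function of $A_0$, and is independent of $Z_{\rm c}$ by \eqref{eq:i1}. Thus $I(A_0^-;Z_{\rm c}|W)=0$, and this term is $o(N)$ as well. \qed

\subsection{Proof of Theorem~\ref{th:conv}}\label{app:conv}

\noindent\textbf{Protocols on one copy.}
Write the bits as signs, so that $Z=XY$. The source can be written as $P_{u_0,v_0}$, where
\[
P_{u,v}(x,y)=\frac{(1+ux)(1+vy)(1+\rho xy)}{4(1+\rho uv)}
\]
and $|u_0|,|v_0|,|\rho|<1$. The three positivity assumptions say that $\rho,v_0,u_0$ are nonzero. After changes of sign we may assume $u_0,v_0>0$. Put $\theta=u_0v_0$.

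Take a protocol on one copy, possibly with public randomness, and let $T$ be its transcript. Run it on independent inputs with means $u_0,v_0$, and write $\widetilde{\mathbb E}$ for expectation in this run. Let $(u,v)$ be the conditional means of the inputs given $T$. Each message moves one of the two means by a martingale step. So
\begin{equation}\label{eq:bi}
\widetilde{\mathbb E}\,\phi(u,v)\ge\phi(u_0,v_0)\qquad\text{for every $\phi$ that is convex in each variable.}
\end{equation}
The likelihood of a transcript is a function of $x$ times a function of $y$. Under the true source, the posterior is therefore $P_{u,v}$, and the probability of the transcript is multiplied by $(1+\rho uv)/(1+\rho\theta)$. This factor is bounded away from zero and infinity.

We claim that there is $c_0>0$ such that no protocol satisfies
\begin{equation}\label{eq:no}
I(X;Y|T)\le c_0\qquad\text{and}\qquad H(X,Y|T)\ge H(Z)-c_0 .
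\end{equation}
Otherwise take such protocols with $c_0\to0$, and a weak limit of the laws of $(u,v)$ under the true source. The mutual information of $P_{u,v}$ is continuous and vanishes only on the boundary of $[-1,1]^2$, so the limit is supported there. On the boundary one bit is constant, and $H(X,Y)=H(Z)$. Thus the posterior entropy of $Z$ has mean at least $H(Z)$ under the limit.

By strict concavity, the posterior law of $Z$ is almost surely $P_Z$. This law is proportional to $(1+uvz)(1+\rho z)$, so $uv=\theta$. The limit is therefore supported on the four points $\pm(1,\theta)$ and $\pm(\theta,1)$. The function
\[
\phi(u,v)=(u-\theta)_+(v-\theta)_+
\]
is convex in each variable, vanishes at these points, and is positive at $(u_0,v_0)$. Then $\widetilde{\mathbb E}\,\phi\to0$, which contradicts \eqref{eq:bi} and proves the claim.

\medskip\noindent\textbf{Part (a).}
Take codes of rate $R$ with $\liminf\frac1nH(Z^n|F)\ge\Delta$. Regard $K_A$ as one more message, and put $T=(F,K_A)$. Discussion does not increase mutual information. Together with Fano's inequality and secrecy, this gives
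\begin{align*}
I(X^n;Y^n|T)&\le nI(X;Y)-I(K_A;K_B|F)\le n\big(I(X;Y)-R\big)+o(n),\\
H(Z^n|T)&\ge n\Delta-o(n).
\end{align*}
Put $T_i=(T,X^{i-1},Y_{i+1}^n)$. This is the transcript of a protocol on $(X_i,Y_i)$ with public randomness $(X^{i-1},Y_{i+1}^n)$; see \cite{MI,Tyagi}. Indeed, given this randomness, $X_i$ and the earlier messages, the sequence $X_{i+1}^n$ is independent of $Y^i$, so Alice can generate her next message. The same holds for Bob. By the chain rule,
\begin{align*}
\sum_iI(X_i;Y_i|T_i)&\le I(X^n;Y^n|T),\\
\sum_iH(X_i,Y_i|T_i)&\ge\sum_i\big[H(X_i|Y_i,T_i)+H(Y_i|X_i,T_i)\big]\\
&\ge H(X^n|Y^n,T)+H(Y^n|X^n,T)\ \ge\ H(Z^n|T)-I(X^n;Y^n|T).
\end{align*}
Choose $i$ uniformly by public randomness. If $R\ge I(X;Y)-c_0/3$ and $\Delta\ge H(Z)-c_0/3$, the resulting protocol satisfies \eqref{eq:no} for large $n$. So (a) holds with $c=c_0/3$.

\medskip\noindent\textbf{Part (b).}
Suppose that $S_{\rm low}=I(X;Y)$. Since $I(X;Y|T')\le I(X;Y)$, there are protocols with
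\[
I(X;Y|T')\to I(X;Y),\qquad I(X;Y|T)\to0,\qquad I(T;Z|T')\to0 .
\]
Put $\psi(u,v)=(1+\rho uv)\,I(P_{u,v})$. For fixed $v$, the channel from $X$ to $Y$ is fixed and the unnormalized input law is affine in $u$. So $\psi$ is concave in $u$. In the open square the two rows of the channel differ, and $\partial_u^2\psi<0$. The same is true in $v$.

Choose a smooth $\chi\ge0$ with compact support in the open square, whose maximum is attained only at $(u_0,v_0)$. For small $\delta>0$, the function $\delta\chi-\psi$ is convex in each variable. Applying \eqref{eq:bi} to $T'$ gives
\[
\delta\big(\chi(u_0,v_0)-\widetilde{\mathbb E}\,\chi\big)\le(1+\rho\theta)\big(I(X;Y)-I(X;Y|T')\big)\to0 .
\]
So the point $(u,v)$ determined by $T'$ tends to $(u_0,v_0)$ in probability, and $I(T';Z)\to0$. Then $H(X,Y|T)\ge H(Z|T)\to H(Z)$. The transcripts $T$ eventually satisfy \eqref{eq:no}, a contradiction. \qed

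\end{document}
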